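# Well-Posedness and Porosity for Optimization Problems with a Group of Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski proved that, on a complete metric space with a continuous involution, the invariant objective functions whose minimization problem is not well-posed form a σ-porous set. We replace the involution by an arbitrary group of homeomorphisms, with well-posedness understood modulo the group, and find necessary and sufficient conditions for this conclusion. Both lower semi-continuous and continuous functions are treated. For the former, the exceptional set is porous whenever it is σ-porous. The conditions hold for all actions with finite orbits, for continuous actions of σ-compact groups with compact orbits, and for all continuous actions of precompact groups. Conversely, every non-precompact group which is metrizable, locally compact, abelian or separable has a continuous action for which only a σ-porous set of invariant functions have a minimizer.

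**Keywords:** complete metric space; group action; porous set; precompact group; well-posed problem

## 1. Introduction

We consider the problem
$$f(x)\to\min,\quad x\in X,$$
where $X$ is a complete metric space and $f$ is lower semi-continuous, bounded from below and invariant under a group $G$ of homeomorphisms. Our aim is to determine the symmetries for which most such problems are well-posed.

In the absence of symmetry, Deville and Revalski [1] showed that the ill-posed problems form a σ-porous set. Earlier, Čoban, Kenderov and Revalski [2] characterized the completely regular spaces on which a generic bounded continuous function gives a well-posed problem. Symmetric problems arose in crystallography [3]. For a continuous involution $T$, Zaslavski established generic solvability in [4]. In [5, Theorem 1], he proved that, outside a σ-porous set of invariant functions, the problem is well-posed with solution set $\{x_f,T(x_f)\}$. See also the monograph [6], and see [7] for versions of Ekeland's principle for compact groups of linear isometries.

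If $G$ preserves a complete compatible metric, as every finite group does, then the orbit closures form a complete metric space, to which the non-symmetric theory applies. We do not regard σ-porosity in that case as new. The difficulty lies with actions that preserve no such metric, whose orbit spaces can be far from Hausdorff.

We improve [5, Theorem 1] in three ways. First, for an arbitrary group we give exact criteria for its conclusion, and in the lower semi-continuous case we strengthen "σ-porous" to "porous" (Theorems 1 and 2). Second, we verify the criteria for several classes of actions. In particular, the identity $T^2=I$ may be replaced by the assumption that every point is periodic under the homeomorphism $T$, with no bound on the periods (Theorem 3). Third, among the groups that are metrizable, locally compact, abelian or separable, we identify those for which the theorem holds for every continuous action: they are exactly the precompact groups (Theorem 4 and Corollary 1).

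## 2. The Main Results

A subset $E$ of a complete metric space is *porous* if there are $\alpha\in(0,1]$ and $r_0>0$ such that every closed ball of radius $r\in(0,r_0]$ contains a closed ball of radius $\alpha r$ disjoint from $E$. A countable union of porous sets is *σ-porous*. By Baire's theorem, its complement is dense.

Let $(X,\rho)$ be a nonempty complete metric space, with closed balls $B(x,r)$. As in [5], $\mathcal M_l$ is the space of lower semi-continuous functions $f:X\to\mathbb R\cup\{\infty\}$ that are bounded from below and not identically $\infty$. Its complete metric $d$ is given by
$$\tilde d(f,g)=\sup_{x\in X}|f(x)-g(x)|,\qquad d=\tilde d/(1+\tilde d),$$
where $\infty-\infty=0$ and $\infty/\infty=1$. For $\delta>0$, put
$$L(f,\delta)=\{z\in X: f(z)\le\inf(f)+\delta\}.$$

Let a group $G$, with identity $e$, act on $X$ by homeomorphisms. We write $\mathcal M_{l,G}$ for the set of invariant functions in $\mathcal M_l$, and $\mathcal M_{c,G}$ for the set of those that are also finite and continuous. Both sets are closed in $\mathcal M_l$. A *minimal set* is a nonempty closed invariant subset of $X$ in which every orbit is dense.

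We call $f\in\mathcal M_{l,G}$ *well-posed at* $x_f\in X$ if $f(x_f)=\inf(f)$ and the following holds. For each $\epsilon>0$, there are a neighborhood $\mathcal U$ of $f$ in $\mathcal M_l$ and $\delta>0$ such that
$$|g(z)-f(x_f)|\le\epsilon\quad\text{and}\quad\rho(x_f,Gz)\le\epsilon\qquad\text{for all } g\in\mathcal U,\ z\in L(g,\delta).\tag{1}$$
The perturbed function $g$ need not be invariant.

By (1), $x_f\in\overline{Gz}$ for every minimizer $z$ of $f$. Hence $\overline{Gx_f}$ is the unique minimal set consisting of minimizers. If all orbit closures are minimal, it is the whole solution set. For an involution, our definition is therefore equivalent to that of [5].

Denote by $\mathcal E_l\subset\mathcal M_{l,G}$ and $\mathcal E_c\subset\mathcal M_{c,G}$ the sets of functions that are not well-posed at any point. Their porosity always refers to these two ambient spaces.

**Theorem 1.** *The following are equivalent:*

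*(a) the well-posed functions are dense in $\mathcal M_{l,G}$;*

*(b) every nonempty closed invariant subset of $X$ contains a minimal set;*

*(c) $\mathcal E_l$ is porous.*

*If they hold, then for every $f$ outside a porous subset of $\mathcal M_{l,G}$, the set $L(f,\delta)$ is minimal for some $\delta>0$.*

Call $x\in X$ *stable* if, for each neighborhood $U$ of $x$, there is a continuous invariant function $u:X\to[0,\infty)$ which is positive at $x$ and vanishes outside $GU$. This notion is akin to absolute stability in topological dynamics [8]. The set $S$ of stable points is invariant.

**Theorem 2.** *The following are equivalent:*

*(a) the well-posed functions are dense in $\mathcal M_{c,G}$;*

*(b) every continuous invariant real function that vanishes on $S$ vanishes on $X$;*

*(c) $\mathcal E_c$ is σ-porous.*

*If they hold and $R$ is a residual subset of $\overline S$, then every $f$ outside a σ-porous subset of $\mathcal M_{c,G}$ is well-posed at a point of $R$.*

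The two criteria differ. By Zorn's lemma, the first holds for every action on a compact space. The second fails for the group generated by $T(x)=x^2$ on $[0,1]$: all continuous invariant functions are constant, and there are two minimal sets.

Topological groups are assumed to be Hausdorff, and continuity of an action means joint continuity. A group $G$ is *precompact* if it is covered by finitely many left translates of each neighborhood of $e$. Equivalently, it is a dense subgroup of a compact group [9].

**Theorem 3.** *Assume one of the following:*

*(A) $G$ is precompact and acts continuously;*

*(B) every orbit is finite;*

*(C) $G$ is σ-compact and acts continuously, and every orbit is compact.*

*Then $\mathcal E_l$ is porous, $\mathcal E_c$ is σ-porous, and the solution set of each well-posed $f$ is $\overline{Gx_f}$.*

*In cases (B) and (C), for $f$ outside a porous subset of $\mathcal M_{l,G}$, or outside a σ-porous subset of $\mathcal M_{c,G}$, one may replace $\rho(x_f,Gz)$ in (1) by the Hausdorff distance between $Gx_f$ and $Gz$.*

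These actions need not preserve a complete compatible metric. For (A), let $\mathbb Q/\mathbb Z$ act by rotations on the completely metrizable space of irrational points of $\mathbb R/\mathbb Z$. An invariant compatible metric on this non-compact space is totally bounded, so it is not complete. For (B) and (C), take the unit circle together with the vertices of concentric regular $n$-gons of radii $1+1/n$, $n\ge3$. The homeomorphism that fixes the circle pointwise and rotates the $n$-gon by $2\pi/n$ has finite orbits, but its iterates are not equicontinuous.

**Theorem 4.** *Let $G$ be a topological group which is metrizable, locally compact, abelian or separable. If $G$ is not precompact, then it has a continuous action on a nonempty complete metric space such that, in each of $\mathcal M_{l,G}$ and $\mathcal M_{c,G}$, the functions attaining their infimum form a σ-porous set.*

Theorems 3 and 4, with Baire's theorem, give the following characterization.

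**Corollary 1.** *A metrizable, locally compact, abelian or separable group is precompact if and only if $\mathcal E_c$ is σ-porous for each of its continuous actions on a nonempty complete metric space. The same is true with $\mathcal E_l$ in place of $\mathcal E_c$.*

Example 2 in Section 8 shows that the restriction on the class of groups cannot be omitted.

## 3. Auxiliary Results

**Lemma 1.** *A function $f\in\mathcal M_{l,G}$ is well-posed at $x$ if and only if, for each neighborhood $U$ of $x$, there is $\delta>0$ with $L(f,\delta)\subset GU$.*

**Proof.** For necessity, take $g=f$ in (1). Conversely, the condition and the invariance of $f$ imply that every neighborhood of $x$ meets every set $L(f,\delta)$. Thus $f(x)=\inf(f)$ by lower semi-continuity.

Given $\epsilon>0$, choose $\delta\in(0,\epsilon/2)$ with $L(f,3\delta)\subset GB(x,\epsilon)$. If $\tilde d(f,g)<\delta$ and $z\in L(g,\delta)$, then
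$$z\in L(f,3\delta),\qquad |g(z)-\inf(f)|\le2\delta.\tag{2}$$
This yields (1). □

The next lemma is a form of the perturbation argument of [1,5].

**Lemma 2.** *Let $\mathcal A$ be $\mathcal M_{l,G}$ or $\mathcal M_{c,G}$, and let $\mathcal W$ be a family of subsets of $X$. Suppose that for all $f\in\mathcal A$ and $\eta>0$ there are $x\in X$, $C\in\mathcal W$ and $h\in\mathcal A$ such that $f(x)<\inf(f)+\eta$ and*
$$0\le h\le1,\qquad h(x)=0,\qquad h=1\text{ on }X\setminus C.\tag{3}$$
*Then, for every $g$ outside a porous subset of $\mathcal A$, some $L(g,\delta)$ is contained in a member of $\mathcal W$.*

**Proof.** Let $f\in\mathcal A$ and $0<r\le1$. Choose $x,C,h$ for $\eta=r/4$, and put $\bar f=f+r(h-1/2)\in\mathcal A$. Let $g\in\mathcal A$ satisfy $d(g,\bar f)\le r/5$. Then $d(g,f)\le r$ and $\tilde d(g,\bar f)\le r/4$. Hence
$$\inf(g)\le g(x)\le f(x)-r/4<\inf(f),$$
whereas $g\ge\inf(f)+r/4$ outside $C$. Therefore $L(g,r/4)\subset C$. This proves porosity with $\alpha=1/5$ and $r_0=1$. □

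For a continuous action, call a family $\mathcal V$ of neighborhoods of $e$ *tight* if it has the following property. Whenever $z_k\to z$ in $X$, $a_k\in G$ and $V_k\in\mathcal V$, there is $b\in G$ such that every neighborhood of $bz$ meets $V_ka_kz_k$ for infinitely many $k$.

We shall use the Nagata–Smirnov theorem: a space is metrizable if and only if it is $T_1$, regular and has a σ-locally finite base [10].

**Lemma 3.** *Let $G$ act continuously, and let $\mathcal V_1,\mathcal V_2,\dots$ be tight families. Suppose that every orbit contains a point $x$ with the following property:*

*(i) each neighborhood of $x$ contains a set $VU$, where $V\in\bigcup_N\mathcal V_N$ and $U$ is an open neighborhood of $x$.*

*Then all orbit closures are minimal and $S=X$.*

**Proof.** Let $P$ be open and invariant, and let $y\in P$. Apply (i) at a point of $Gy$ to obtain $V,U$ with $y\in GU$ and $\overline{VU}\subset P$. If $z\in\overline{GU}$, there are $z_k\to z$ and $a_k\in G$ with $a_kz_k\in U$. Tightness gives $b\in G$ with $bz\in\overline{VU}$, so $z\in P$. Thus
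$$y\in GU,\qquad \overline{Gy}\subset\overline{GU}\subset P.\tag{4}$$
Taking $P=X\setminus\overline{Gz}$, we see that $y\notin\overline{Gz}$ implies $z\notin\overline{Gy}$. Hence the orbit closures are minimal and partition $X$.

Let $\pi:X\to Q$ be the quotient map of this partition. Open invariant sets and closed invariant sets are unions of its fibers. So $\pi^{-1}(\pi(U))=GU$ for open $U$, and $\pi$ is open. The space $Q$ is $T_1$, and it is regular by (4).

For an open set $O\subset X$, let $O^{[N]}\subset O$ be the union of all open sets $U$ such that $VU\subset O$ for some $V\in\mathcal V_N$. If $\mathcal O$ is a locally finite family of open sets, then $(GO^{[N]})_{O\in\mathcal O}$ is also locally finite. Otherwise, there would be distinct $O_k\in\mathcal O$, a convergent sequence $z_k\to z$, and $a_k\in G$, $V_k\in\mathcal V_N$ with $V_ka_kz_k\subset O_k$. By tightness, $\mathcal O$ would fail to be locally finite at some point $bz$.

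Let $O$ run through a σ-locally finite base of $X$, and let $N$ run through the positive integers. By (i), the sets $\pi(O^{[N]})$ form a base of $Q$. This base is σ-locally finite by the preceding paragraph and the openness of $\pi$. Thus $Q$ is metrizable. For each open $U\subset X$, there is then a continuous nonnegative function on $Q$ which is positive exactly on $\pi(U)$. Composing it with $\pi$ shows that $S=X$. □

**Lemma 4.** *In case (A), all orbit closures are minimal and $S=X$.*

**Proof.** Let $\mathcal V_N$ consist of the neighborhoods $V$ of $e$ such that $N$ left translates of $V$ cover $G$. Property (i) holds at every point by continuity. It remains to check tightness.

Let $z_k\to z$, $a_k\in G$ and $V_k\in\mathcal V_N$. Choose $c_{k,j}\in G$ with
$$G=\bigcup_{j=1}^Nc_{k,j}V_ka_k.$$
Let $\hat G$ be a compact group in which $G$ is dense. Let $A$ be the closed set of points of $\hat G$ each of whose neighborhoods meets $V_ka_k$ for infinitely many $k$. Fix a free ultrafilter on the positive integers, and let $c_j\in\hat G$ be the limit of $c_{k,j}$ along it.

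For each $a\in G$, there is $j$ such that $\{k:c_{k,j}^{-1}a\in V_ka_k\}$ belongs to the ultrafilter. Then $c_j^{-1}a\in A$. Thus the closed set $\bigcup_{j\le N}c_jA$ contains $G$, and so equals $\hat G$. It follows that $A$ has nonempty interior, and hence contains some $b\in G$. By continuity of the action at $(b,z)$, each neighborhood of $bz$ meets $V_ka_kz_k$ for infinitely many $k$. Lemma 3 now applies. □

**Lemma 5.** *In cases (B) and (C), there is an open dense set $\Omega\subset X$ such that $\Omega\subset S$ and the map $y\mapsto Gy$ is continuous on $\Omega$ in the Hausdorff distance.*

**Proof.** In case (B), give $G$ the discrete topology. Let $\Omega$ be the union of the open sets $P$ for which there is a compact $K\subset G$ with
$$Gy=Ky\quad\text{for all }y\in P.\tag{5}$$
The map $y\mapsto Ky$ is continuous in the Hausdorff distance, which gives the continuity assertion.

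We next prove density. In case (B), the sets $\{y:|Gy|\le n\}$ are closed and cover $X$. Hence every nonempty open set contains a nonempty open subset on which $|Gy|$ is bounded. Choose $x$ maximizing $|Gx|$ in that subset, and list its orbit as $a_1x,\dots,a_nx$ without repetition. For $y$ near $x$, the points $a_1y,\dots,a_ny$ are distinct, so they exhaust $Gy$. Thus $x\in\Omega$.

In case (C), write $G=\bigcup_nK_n$, where $K_n$ is compact, $e\in K_n$ and $K_nK_n\subset K_{n+1}$. By Baire's theorem in the compact orbit $Gx$, some $K_mx$ has nonempty relative interior. Finitely many of its translates cover $Gx$, so $Gx=K_nx$ for some $n$. Thus the sets $X_n=\{x:Gx=K_nx\}$ cover $X$. They are closed: if $x_k\to x$ and $ax_k=b_kx_k$ with $b_k\in K_n$, then $ax=bx$ for a cluster point $b\in K_n$ of $(b_k)$. The union of their interiors is therefore dense, and it lies in $\Omega$.

Finally, let $x\in P$, with $P,K$ as in (5), and let $B=B(x,\epsilon)\subset P$. The invariant function
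$$u(y)=\max\{0,\epsilon-\rho(x,Gy)\}$$
is continuous on $P$, and hence on $GP$. It vanishes outside $GB=KB$, a subset of $GP$ which is closed in $X$ because $K$ is compact. So $u$ is continuous on $X$. Since $u(x)>0$ and $\epsilon$ can be arbitrarily small, $x$ is stable. □

The remaining lemmas prepare for Theorem 4. An *escaping $G$-space* is a nonempty completely metrizable space $W$, with a continuous action of $G$ and an invariant function $\ell:W\to\{1,2,\dots\}$, such that every set $\{\ell\le n\}$ is open and $\ell$ is unbounded on every orbit closure.

The first step of the next proof is a theorem of Uspenskij [11], for which we give the short argument of [12]. The construction of dense orbits of Lipschitz functions follows Pachl [13].

**Lemma 6.** *Every separable metrizable group $H$ which is not precompact has a separable escaping space.*

**Proof.** Choose a neighborhood $V$ of $e$ such that $H\ne FVV^{-1}$ for every finite $F$. We claim that
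$$H\ne FVE\quad\text{for all finite }E,F\subset H.\tag{6}$$
Otherwise, take $H=FVE$ with $|E|$ least. Pick $b\in E$ and $c\notin FVV^{-1}$, and put $E'=E\setminus\{b\}$. Since $cVb$ misses $FVb$, it lies in $FVE'$. Hence $H=(F\cup Fc^{-1}F)VE'$, a contradiction.

Take a compatible right-invariant metric $\theta$ on $H$, scaled so that the open unit ball about $e$ lies in $V$. Let $Y$ be the space of sequences $y=(y_i)_{i\ge1}$ of $1$-Lipschitz functions $H\to[0,1]$, with the topology of pointwise convergence. It is compact and metrizable. The formula $(ay)_i(s)=y_i(sa)$ defines an action on $Y$, which is continuous because
$$|y_i'(sa')-y_i(sa)|\le\theta(sa',sa)+|y_i'(sa)-y_i(sa)|.$$
The closed invariant sets $Y_n=\{y:y_i=0\text{ for }i<n\}$ decrease strictly, and their intersection is $\{0\}$.

Let $y,y'\in Y_n$, and let $E\subset H$ be finite and nonempty. By (6), there is $c\notin E^{-1}VE$. Then $\theta(sc,t)\ge1$ for $s,t\in E$. Therefore the formulas
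$$w_i(s)=y_i(s),\qquad w_i(sc)=y_i'(s)\qquad(s\in E)$$
define $1$-Lipschitz functions on $E\cup Ec$. Extend them to $1$-Lipschitz functions $H\to[0,1]$, taking $w_i=0$ for $i<n$. Then $w\in Y_n$ agrees with $y$ on $E$, and $cw$ agrees with $y'$ on $E$. Consequently, $HO$ is dense in $Y_n$ for every nonempty relatively open $O\subset Y_n$. By Baire's theorem,
$$D_n=\{y\in Y_n:\overline{Hy}=Y_n\}$$
is a nonempty $G_\delta$ set. It is invariant and misses $Y_{n+1}$.

Put $W=\bigcup_nD_n$, and let $\ell=n$ on $D_n$. The set
$$Y\setminus W=\{0\}\cup\bigcup_n\big((Y_n\setminus D_n)\setminus Y_{n+1}\big)$$
is $F_\sigma$, so $W$ is completely metrizable. The set $\{\ell\le n\}=W\setminus Y_{n+1}$ is open in $W$. The orbit closure of any point of $D_n$ contains all $D_m$ with $m\ge n$. □

Let $H$ be a closed subgroup of a topological group $G$, and let $W_0$ be an escaping $H$-space. The *twisted product* $W$ is the quotient of $G\times W_0$ by the identifications $(ab,w)\sim(a,bw)$, $b\in H$. The quotient map $q$ is open. Hence the action $c\,q(a,w)=q(ca,w)$ of $G$ is continuous.

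The function $\ell(q(a,w))=\ell(w)$ is invariant, and its sets $\{\ell\le n\}$ are open. It is unbounded on the orbit closure of $q(a,w)$, which contains $q(\{e\}\times\overline{Hw})$. So $W$ is an escaping $G$-space as soon as it is completely metrizable. For metrizability of twisted products over separable groups, see [14].

**Lemma 7.** *If $G$ is completely metrizable and $W_0$ is separable, then $W$ is completely metrizable.*

**Proof.** The equivalence classes are closed, so $W$ is $T_1$. Fix $(a,w)$ and a basic neighborhood $Z=q(V_0a\times P_0)$ of $q(a,w)$, where $V_0\ni e$ and $P_0\ni w$ are open.

To prove regularity, choose a symmetric open $V\ni e$ and an open $P\ni w$ with
$$V^2\subset V_0,\qquad\overline{(H\cap a^{-1}V^3a)P}\subset P_0.\tag{7}$$
Let $q(a',w')$ lie in the closure of $q(Va\times P)$. Since $q$ is open, there are $(a_k,w_k)\to(a',w')$ and $b_k\in H$ with $a_kb_k\in Va$ and $b_k^{-1}w_k\in P$. Fix $m$ such that $a'a_m^{-1}\in V$ and $a_ma_k^{-1}\in V$ for all $k\ge m$. For these $k$,
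$$b_m^{-1}b_k=(a_mb_m)^{-1}(a_ma_k^{-1})(a_kb_k)\in H\cap a^{-1}V^3a.$$
Writing $b_m^{-1}w_k=(b_m^{-1}b_k)(b_k^{-1}w_k)$ and letting $k\to\infty$, we obtain $b_m^{-1}w'\in P_0$ from (7). Also, $a'b_m\in V^2a$. Thus $q(a',w')=q(a'b_m,b_m^{-1}w')\in Z$, and $W$ is regular.

Next, let $(V_n)_{n\ge1}$ be a base of symmetric open neighborhoods of $e$, and let $(P_j)_{j\ge1}$ be a base of $W_0$. Let $p:W\to G/H$ be the natural continuous map. The space $G/H$ is metrizable, so it has a locally finite open cover $\mathcal O_n$ each of whose members $O$ lies in the image of some $V_na_O$, $a_O\in G$. For fixed $n,j$, the open sets
$$p^{-1}(O)\cap q(V_na_O\times P_j),\qquad O\in\mathcal O_n,\tag{8}$$
form a locally finite family.

Choose $n$ with $V_n^2\subset V_0$, and $O\in\mathcal O_n$ containing $aH$. Write $a=va_Ob$ with $v\in V_n$ and $b\in H$, and choose $j$ with $bw\in P_j\subset bP_0$. The set (8) contains $q(a,w)=q(va_O,bw)$, and it is contained in
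$$q(V_na_Ob\times b^{-1}P_j)\subset q(V_nv^{-1}a\times P_0)\subset Z.$$
So the sets (8) form a σ-locally finite base, and $W$ is metrizable. By Hausdorff's theorem [15], a metrizable continuous open image of a completely metrizable space is completely metrizable. Applying this to $q$ finishes the proof. □

## 4. Proof of Theorem 1

Assume (a), and let $F$ be a nonempty closed invariant set. The indicator function $f$ of $X\setminus F$ belongs to $\mathcal M_{l,G}$. Choose a well-posed $g$ with $\tilde d(f,g)<1/2$. All its minimizers lie in $F$, so $F$ contains the minimal set $\overline{Gx_g}$. This gives (b).

Assume (b). Given $f\in\mathcal M_{l,G}$ and $\eta>0$, choose a minimal set $M\subset L(f,\eta/2)$. The indicator function of $X\setminus M$ satisfies (3) with $C=M$ and any $x\in M$. Thus Lemma 2 applies to the family of all minimal sets.

For every $g$ outside a porous set, we obtain $L(g,\delta)\subset M$ for some $\delta>0$ and some minimal $M$. Equality holds because $L(g,\delta)$ is nonempty, closed and invariant. If $x\in M$, then $M\subset GU$ for each neighborhood $U$ of $x$. By Lemma 1, $g$ is well-posed at $x$. This gives (c) and the last assertion. Since (c) implies (a), the proof is complete.

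## 5. Proof of Theorem 2

Let $\mathcal C$ be the family of nonempty sets $\{u>0\}$, where $u:X\to[0,\infty)$ is continuous and invariant. A nonempty intersection of two members of $\mathcal C$ belongs to $\mathcal C$. If $x\in C=\{u>0\}$, then
$$h=\max\{0,1-u/u(x)\}\in\mathcal M_{c,G}\tag{9}$$
satisfies (3). Condition (b) says that every member of $\mathcal C$ meets $S$.

Assume (a). Given $C\in\mathcal C$, take $h$ as in (9) and a well-posed $g\in\mathcal M_{c,G}$ with $\tilde d(g,h)<1/2$. Then $x_g\in C$. By Lemma 1, the functions $\max\{0,\inf(g)+\delta-g\}$, $\delta>0$, show that $x_g$ is stable. This gives (b).

Assume (b), and let $R$ be residual in $\overline S$. Choose open sets $O_n\subset X$ such that $O_n\cap\overline S$ is dense in $\overline S$ and
$$\overline S\cap\bigcap_nO_n\subset R.$$
Since $\rho$ need not be invariant, it is not enough to place sublevel sets of $f$ in sets $GU$ with $U$ small. The sets $U$ must also be nested. We arrange this with maximal disjoint families, a device familiar from the Banach–Mazur game; compare [2].

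Put $\mathcal P_0=\{(X,X)\}$. Given $\mathcal P_{n-1}$, call $(C,U)$ *admissible* if $C\in\mathcal C$, $U$ is open,
$$C\subset GU,\qquad\operatorname{diam}U\le1/n,\qquad\overline U\subset O_n,\tag{10}$$
and
$$C\subset C',\quad U\subset U'\quad\text{for some }(C',U')\in\mathcal P_{n-1}.\tag{11}$$
By Zorn's lemma, there is a maximal set $\mathcal P_n$ of admissible pairs in which distinct pairs have disjoint first components. We claim:

(ii) every $D\in\mathcal C$ meets the first component of some pair in $\mathcal P_n$.

This is clear for $n=0$. Assume it for $n-1$, and choose $(C',U')\in\mathcal P_{n-1}$ with $D\cap C'\ne\emptyset$. By (b), $D\cap C'\cap S$ is nonempty. It is invariant and lies in $GU'$, so it meets $U'$. Since $O_n\cap S$ is dense in $\overline S$, there is
$$x\in S\cap D\cap C'\cap U'\cap O_n.$$
Choose an open $U\ni x$ with $\operatorname{diam}U\le1/n$ and $\overline U\subset U'\cap O_n$. Stability gives $C_0\in\mathcal C$ with $x\in C_0\subset GU$. The pair $(C_0\cap D\cap C',U)$ is admissible. By maximality, its first component meets that of a pair in $\mathcal P_n$. This proves (ii).

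For $f\in\mathcal M_{c,G}$ and $\eta>0$, the set $\{f<\inf(f)+\eta\}$ belongs to $\mathcal C$. By (ii) and (9), Lemma 2 applies to the first components of $\mathcal P_n$, for each $n$. Hence, for every $f$ outside a σ-porous set, there are $\delta_n>0$ and $(C_n,U_n)\in\mathcal P_n$ with
$$L(f,\delta_n)\subset C_n\subset GU_n,\qquad n\ge1.\tag{12}$$

By (12), $C_{n+1}$ meets $C_n$. Disjointness forces the pair associated with $(C_{n+1},U_{n+1})$ in (11) to be $(C_n,U_n)$. Thus $U_{n+1}\subset U_n$. By completeness, $\bigcap_n\overline{U_n}$ consists of one point $x_f$, and every neighborhood of $x_f$ contains some $U_n$. By (12) and Lemma 1, $f$ is well-posed at $x_f$.

Each $C_n$ meets $S$, so each $U_n$ does too. Therefore $x_f\in\overline S$, and (10) gives $x_f\in R$. This proves the last assertion and, with $R=\overline S$, condition (c). Since (c) implies (a), the proof is complete.

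## 6. Proof of Theorem 3

In case (A), Lemma 4 shows that all orbit closures are minimal and that $S=X$. In cases (B) and (C), all orbits are closed, hence minimal, and $S$ is dense by Lemma 5. Theorems 1 and 2 and the observation following (1) give the first assertion.

Consider cases (B) and (C). For $f$ outside a porous subset of $\mathcal M_{l,G}$, some $L(f,\delta)$ equals $Gx_f$. By (2), we then have $Gz=Gx_f$ in (1), provided that $\mathcal U$ and the tolerance are small enough.

For $\mathcal M_{c,G}$, apply Theorem 2 with $R=\Omega$. Since $y\mapsto Gy$ is continuous at $x_f\in\Omega$, the Hausdorff distance between $Gx_f$ and $Gz$ tends to zero with $\rho(x_f,Gz)$. This proves the second assertion.

## 7. Proof of Theorem 4

We first show that $G$ has an escaping space. Every non-precompact group has a countable non-precompact subgroup. Indeed, for a suitable neighborhood $V$ of $e$, one can choose $a_k\notin\bigcup_{j<k}a_jV$ for all $k$ and take the subgroup generated by these elements. Recall also that subgroups and products of precompact groups are precompact.

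*Suppose that $G$ is metrizable.* Its Raĭkov completion $\hat G$ is a completely metrizable group in which $G$ is dense [9]. The group $\hat G$ has a closed separable non-precompact subgroup, so Lemmas 6 and 7 provide an escaping $\hat G$-space. Restricting the action to $G$ does not change the orbit closures.

*Suppose that $G$ is abelian, separable or σ-compact.* Every such group embeds, as a topological group, in a product of metrizable groups [9, Chapter 3]. The image of $G$ in some factor is not precompact. An escaping space for this image is also one for $G$.

*Suppose that $G$ is locally compact.* A compact neighborhood of $e$ and a countable non-precompact subgroup together generate an open σ-compact non-precompact subgroup $H$. By the preceding case, $H$ has an escaping space $W_0$. Since $H$ is open, the twisted product is a topological sum of copies of $W_0$, and so is completely metrizable.

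Now let $(W,\ell)$ be an escaping $G$-space, and define
$$X=\{(w,t)\in W\times[0,1]^{\mathbb N}:t_i=0\text{ for all }i>\ell(w)\}.$$
Its complement $\bigcup_i\{\ell<i\}\times\{t_i>0\}$ is open, so $X$ has a complete compatible metric. Let $G$ act by $a(w,t)=(aw,t)$, and put
$$Z_n=\{(w,t)\in X:\ell(w)>n\}.$$
These sets are closed and invariant, and their intersection is empty.

Let $\mathcal A$ be either of the two function spaces, and fix $n$. We verify the hypothesis of Lemma 2 for $\mathcal W=\{Z_n\}$. Given $f\in\mathcal A$ and $\eta>0$, choose $(w,t)\in X$ with $f(w,t)<\inf(f)+\eta$. There is $w'\in\overline{Gw}$ with $\ell(w')>n$. The point $(w',t)$ belongs to the orbit closure of $(w,t)$, so
$$(w',t)\in Z_n,\qquad f(w',t)<\inf(f)+\eta.\tag{13}$$

If $\mathcal A=\mathcal M_{l,G}$, let $h$ be the indicator function of $X\setminus Z_n$. If $\mathcal A=\mathcal M_{c,G}$, a small change of $t_{n+1}$ makes it positive while preserving (13), and we put
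$$h(v,s)=\max\{0,1-s_{n+1}/t_{n+1}\},\qquad(v,s)\in X.$$
In both cases, $h\in\mathcal A$ satisfies (3) with $x=(w',t)$ and $C=Z_n$.

By Lemma 2, for every $f$ outside a σ-porous subset of $\mathcal A$, all minimizers of $f$ lie in $\bigcap_nZ_n=\emptyset$. This completes the proof.

## 8. Two Examples

**Example 1.** The criteria also cover actions with unbounded and non-closed orbits. Let $G\subset GL_n(\mathbb R)$ be a real algebraic subgroup closed under transposition, acting on $X=\mathbb R^n$. Put $K=G\cap O(n)$, and let $N$ be the set of vectors having least norm in their orbits. Richardson and Slodowy [16] proved that $m(z)=\overline{Gz}\cap N$ is a single $K$-orbit, that $m:X\to N/K$ is continuous, and that the points of $N$ have closed $G$-orbits.

For $x\in N$, the function $z\mapsto\rho(x,m(z))$ is continuous and invariant, vanishes at $x$, and dominates $\rho(x,Gz)$. Hence $x$ is stable. Every orbit closure thus contains a closed orbit of stable points. By Theorems 1 and 2, $\mathcal E_l$ is porous and $\mathcal E_c$ is σ-porous.

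**Example 2.** Let $G$ be the group of all permutations of an uncountable set $I\supset\mathbb N$. Its basic neighborhoods of $e$ are the pointwise stabilizers $V_F$ of finite sets $F\subset I$. This group is not precompact. Nevertheless, Lemma 3 applies to each of its continuous actions, with $\mathcal V_N=\{V_{\{1,\dots,N\}}\}$.

Say that $J\subset I$ *controls* $z\in X$ if every neighborhood of $z$ contains $V_EU$ for some finite $E\subset J$ and some open $U\ni z$. Since $X$ is first countable, every point is controlled by a countable set. If $J$ controls $z$, then $aJ$ controls $az$. So every orbit contains a point controlled by $\mathbb N$, which gives (i).

To check that $\{V_F\}$ is tight, let $z_k\to z$ and $a_k\in G$, and let a countable set $J$ control $z$. After passing to a subsequence, each sequence $a_k^{-1}(i)$, $i\in F$, is either constant or eventually outside every finite set. Since $I$ is uncountable, there is $b\in G$ such that $b^{-1}(i)$ equals that constant in the first case and lies outside $J$ in the second.

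Let $E\subset J$ be finite and $U\ni z$ be open. For large $k$, there is $c_k\in V_E$ with $c_ka_k^{-1}(i)=b^{-1}(i)$ for all $i\in F$. Then $bc_k\in V_Fa_k$, and for large $k$,
$$bc_kz_k\in V_Fa_kz_k\cap bV_EU.$$
Every neighborhood of $bz$ contains such a set $bV_EU$, which proves tightness. By Lemma 3 and Theorems 1 and 2, $\mathcal E_l$ is porous and $\mathcal E_c$ is σ-porous for every continuous action of $G$. Thus Corollary 1 does not extend to all topological groups.
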